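# Exact Sampling of Watson Scatter Matrices and Related Sums at an Expected Cost Bounded in the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a sum of $n$ i.i.d. random vectors can be generated exactly at an expected cost that is bounded in $n$ and polynomial in the dimension and in one regularity parameter. The generator needs the mean, a black box for single summands (bounded, or carrying exponentially decaying importance weights), and a known polynomial decay bound for the characteristic function, or its lattice analogue. It is not given the density, the characteristic function or the covariance. If any of the three assumptions is dropped, $n$ calls to the black box are needed on average in the worst case. If the covariance is also known, the expected number of calls is of order $n^{-1/2}$ up to logarithms, and this rate is optimal. As an application, given the normalizing constant and second moments, the scatter matrix of a Watson or Bingham sample in dimension $d$ can be generated exactly at an expected cost polynomial in $d$, uniformly in the sample size and the concentration. Costs refer to the real-number model, and the polynomials have high degree.

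**Keywords** Exact sampling · Sums of random vectors · Bernoulli factory · Parametric bootstrap · Watson distribution

## 1 Introduction

The parametric bootstrap is a main reason for wanting fast generators in directional statistics, and single observations can now be drawn efficiently. Kent et al. (2018) sample the Bingham distribution on $\mathbb S^{d-1}$ from an angular central Gaussian (ACG) envelope. Sablica et al. (2022) showed that its rejection constant is $O(\sqrt d)$ for all Watson distributions, and Power (2026) proved the same for all Bingham distributions. For the Poisson kernel distribution, Sablica and Hornik (2026) avoid rejection altogether.

With any such generator, a bootstrap replicate of size $n$ costs $n$ draws. In the Watson model, however, the likelihood depends on these draws only through their scatter matrix. For Gaussian data this matrix can be generated directly, at a cost that does not grow with $n$ (Bartlett, 1933). We ask whether this is possible for the Watson distribution, and more generally for sums whose law has no usable formula.

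In one dimension the question was studied by Devroye (1986, Chapter XIV; 1988), who obtained constant expected time from local limit theorems, using analytic access to the law such as its characteristic function. Sums with an explicit law, such as binomial, Poisson and gamma variables, can even be generated in bounded time (Greaves, 2026; see also Devroye, 2026). To our knowledge, no general method was available that has polynomial cost in the dimension, or that works from draws of the summand.

Theorem 1 gives a method with both properties. It assumes a known mean, control of the tails, and a decay bound for the characteristic function. Theorem 2 adds a known covariance, in which case the expected number of draws tends to zero as $n$ grows. Theorem 3 treats Watson and Bingham scatter matrices uniformly in the parameter, given the normalizing constant and low-order moments. Theorem 4 provides lower bounds that match in $n$, up to logarithms in the case of Theorem 2.

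The main step writes the density of the sum exactly as a Gaussian mixture that can be sampled, with a correction factor that can be realized as a coin. The tools are classical: the saddlepoint shift (Daniels, 1954), exponential tilting (Siegmund, 1976), randomly truncated series (e.g., Beskos et al., 2006; Jacob and Thiery, 2015) and Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016).

## 2 Scatter matrices and general sums

For $d\ge2$, the Bingham distribution with symmetric parameter $A$ has density $e^{-x'Ax}/c(A)$ with respect to the uniform distribution on $\mathbb S^{d-1}$. The Watson distribution is the case $A=-\kappa\mu\mu'$ with $\|\mu\|=1$, where $c(A)$ is Kummer's function $M(1/2,d/2,\kappa)$. The scatter matrix $\sum_{i\le n}x_ix_i'$ is sufficient in both families. Its summands lie on a lower-dimensional surface, so our assumptions must allow laws without a density.

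Let $X\in\mathbb R^p$ have characteristic function $\varphi$, and let $S_n$ be the sum of $n$ independent copies. For a known number $L\ge3$ we assume the following.

**(A1)** The mean of $X$ is known. After subtracting it, $EX=0$.

**(A2)** A black box returns independent copies of a pair $(Y,w)$ such that $0\le w\le Le^{-\|Y\|}$ and $E[w\,g(Y)]=Eg(X)$ for all measurable $g\ge0$.

**(A3)** We have $|\varphi(t)|\le(1+\|t\|^2)^{-1/L}$ for $t\in\mathcal D$. Here either $\mathcal D=\mathbb R^p$ (the continuous case), or $X\in x_0+h\mathbb Z^p$ for known $x_0$ and $0<h\le1$, and $\mathcal D=[-\pi/h,\pi/h]^p$ (the lattice case).

If $\|X\|\le1$, any ordinary generator for $X$ satisfies (A2) with $w=1$. In general, accepting $Y$ with probability $w/L$ yields a copy of $X$ after $L$ calls on average.

We charge one unit for a call, a uniform or normal variate, an arithmetic operation, a comparison, a rounding or an elementary function. *Cost* always means expected cost, and costs of nested procedures are combined by Wald's identity. We write $\operatorname{poly}(a_1,\dots,a_k)$ for a quantity bounded by $C(2+a_1+\dots+a_k)^C$ with an absolute constant $C$. Transposition does not include complex conjugation.

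The covariance is $\Sigma=E[wYY']$, and $w\|Y\|^2\le4e^{-2}L$. Together with the expansion of (A3) at zero, this gives

$$\frac2L I\preceq\Sigma\preceq0.55\,L\,I. \tag{1}$$

For $z\in\mathbb C^p$ with $\|z\|\le1/2$ and $s=z'Y$, Taylor's formula and (A2) give

$$w\,|e^s-1-s|\le2L\|z\|^2,\qquad w\,|e^s-1-s-s^2/2|\le2L\|z\|^3. \tag{2}$$

Put $\Lambda(z)=Ee^{z'X}$. By (A1),

$$\Lambda(z)-1=E[w(e^s-1-s)]. \tag{3}$$

Thus one call estimates $\Lambda(z)-1$ without bias by a quantity of second order in $z$. This is how knowledge of the mean is used.

Any polynomial decay of $\varphi$ implies (A3).

**Lemma 1.** *Let $B\ge1$ and $0<\alpha\le1$. If $|\varphi(t)|\le(B/\|t\|)^\alpha$ for all $t\neq0$, then (A3) holds on $\mathbb R^p$ for every $L\ge11\cdot4^{1/\alpha}B^2$.*

*Proof.* Let $t_0=2^{1/\alpha}B$. For $\|t\|\ge t_0$,

$$-\log|\varphi(t)|\ge\log2+\alpha\log\frac{\|t\|}{t_0},\qquad \log(1+\|t\|^2)\le t_0^2+2\log\frac{\|t\|}{t_0}.$$

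The claim follows in this range because $L\ge t_0^2/\log 2$ and $L\ge2/\alpha$.

For $0<\|t\|<t_0$ take $k=\lceil t_0/\|t\|\rceil\le2t_0/\|t\|$. Applying $1-\cos ku\le k^2(1-\cos u)$ to the symmetrized law gives

$$3/4\le1-|\varphi(kt)|^2\le k^2(1-|\varphi(t)|^2).$$

Hence $|\varphi(t)|\le\exp(-3\|t\|^2/(32t_0^2))\le(1+\|t\|^2)^{-1/L}$. □

## 3 Bounded unbiased estimators

An *estimator* of $u$ is a procedure whose output has expectation exactly $u$. It is *bounded by $B$* if its norm never exceeds $B$. Each use of an estimator takes fresh randomness.

We use the following theorem of Huber (2016). Let $K>1$ and $\epsilon>0$ be known, and let a coin have unknown success probability $q$ with $Kq\le1-\epsilon$. Then a coin with success probability $Kq$ can be simulated with $O(K/\epsilon)$ tosses and operations on average.

The next lemma turns prior knowledge about a mean into a sure bound on its estimator.

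**Lemma 2.** *Let $\xi$ be an estimator of $u\in\mathbb R^k$ bounded by $B$, and let $0<\epsilon\le B$. Let $G$ be a set with a membership test and a known point $g_0$, $\|g_0\|\le B$. Suppose that $G$ contains the closed $\epsilon$-ball around $u$. Then $u$ has an estimator whose values lie within distance $\epsilon$ of $G$. It uses $\operatorname{poly}(k,B/\epsilon)$ copies of $\xi$, tests and operations on average.*

*Proof.* First consider a real estimator bounded by $1$ whose mean $u$ satisfies $|u|\le\delta/2$ for a known $\delta<1$. As in the subtraction construction of Nacu and Peres (2005), we apply two linear factories. One copy of the estimator gives a coin with probability $(1-u)/2$. Multiplication by $2/(1+\delta)$ gives the probability

$$\frac{1-u}{1+\delta}\le1-\frac\delta4 .$$

Take the complement and multiply by $(1+\delta)/(2\delta)$, which gives $(\delta+u)/(2\delta)\le3/4$. Return $\delta$ on success and $-\delta$ otherwise. This estimator has mean $u$, is bounded by $\delta$, and costs $O(\delta^{-2})$.

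In the general case, rescale so that $B=1/2$ and put $\delta=\epsilon/\sqrt k$. Let $\bar\xi$ be the average of $\lceil1/(\delta\epsilon^2)\rceil$ copies of $\xi$. Set $\xi^*=\bar\xi$ if $\bar\xi\in G$, and $\xi^*=g_0$ otherwise. Then $\Delta=\bar\xi-\xi^*$ has norm at most $1$, and Chebyshev's inequality gives $P(\Delta\ne0)\le\delta/2$. By the first part, each coordinate of $E\Delta$ has an estimator bounded by $\delta$. Add the resulting vector to a copy of $\xi^*$. □

**Lemma 3.** *Let $\xi$ be an estimator of $u\in\mathbb C$ bounded by $B$. Let $F(z)=\sum_kc_kz^k$ be holomorphic near the disc $|z|\le2B$, with $|F|\le H$ on the disc and with $c_k$ computable in $O(k+1)$ operations. Then $F(u)$ has an estimator bounded by $2H$ that uses one copy of $\xi$ and $O(1)$ operations on average.*

*Proof.* Draw $J$ with $P(J=k)=2^{-k-1}$ for $k\ge0$, and return $2^{J+1}c_J\xi_1\cdots\xi_J$. Cauchy's inequality gives $|c_k|\le H(2B)^{-k}$. □

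These lemmas let us estimate the characteristic function of $S_n/\sqrt n$ by a quantity that itself decays.

**Lemma 4.** *Assume (A1)–(A3). For $t\in\sqrt n\,\mathcal D$ with $\|t\|\ge1$, the number $\varphi(t/\sqrt n)^n$ has an estimator of cost $\operatorname{poly}(p,L,\|t\|)$ bounded by*

$$5L\,(1+\|t\|^2/n)^{-n/(4L)} .$$

*Proof.* Put $s=t/\sqrt n$ and $\ell=\lceil1/(4L\|s\|^2)\rceil$, so that $\ell\le n$.

For $0\le j\le\ell$, the power $\varphi(s)^j$ has an estimator of cost $O(p)$ bounded by $5L$. If $\ell=1$, use $1$ or $we^{is'Y}$. If $\ell\ge2$, then $\|s\|<1/2$ and $2L\|s\|^2\ell\le1$. In this case apply Lemma 3 to (3), with $B=2L\|s\|^2$ and $F(u)=(1+u)^j$. The resulting bound is $2e^2\le5L$.

By (A3), $|\varphi(s)^\ell|\le\vartheta:=(1+\|s\|^2)^{-\ell/L}$. The definition of $\ell$ gives

$$\frac1{8L^2}\le-\log\vartheta\le1+\log(1+\|t\|^2).$$

Hence $\epsilon=(\sqrt\vartheta-\vartheta)/2$ satisfies $1/\epsilon=\operatorname{poly}(L,\|t\|)$. Lemma 2, with $G$ the disc of radius $\vartheta+\epsilon$, gives an estimator of $\varphi(s)^\ell$ bounded by $\sqrt\vartheta$.

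Write $n=k\ell+j$ with $0\le j<\ell$. Then $n/(2\ell)\le k\le4L\|t\|^2$. Multiply $k$ copies of the last estimator by one estimator of $\varphi(s)^j$. The product is bounded by $5L\vartheta^{k/2}$, which proves the claim. □

## 4 Simulating with a Gaussian mixture envelope

Assume (A1)–(A3) throughout this section. Let $r_0=C_0pL$, where $C_0$ is a sufficiently large absolute constant, and let $\gamma_V$ be the density of $N(0,V)$.

In the continuous case put $x^\circ=x$. In the lattice case let $x^\circ$ be the point of $(nx_0+h\mathbb Z^p)/\sqrt n$ nearest to $x$. In both cases $\|x-x^\circ\|\le\sqrt{p/n}$. For $n>pL$, Fourier inversion shows that

$$f_n(x)=(2\pi)^{-p}\int_{\sqrt n\,\mathcal D}\varphi(t/\sqrt n)^n\,e^{-it'x^\circ}\,dt \tag{4}$$

is a probability density on $\mathbb R^p$. If $x$ has this density, then $\sqrt n\,x^\circ$ has the law of $S_n$.

**Proposition 1.** *Let $r\ge r_0$ and $n\ge r^{22}$. There are a random matrix $V_r$ with $L^{-1}I\preceq V_r\preceq LI$ and a function $W_r$ with values in $[3/4,5/4]$ such that*

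$$f_n(x)=E\big[\gamma_{V_r}(x)\,W_r(x,V_r)\big]\qquad\text{whenever }\|x^\circ\|\le r. \tag{5}$$

*The matrix $V_r$ can be generated at cost $\operatorname{poly}(r)$. Given such an $x$ and the value $V$ of $V_r$, so can a coin with success probability $W_r(x,V)/2$.*

*Proof.* *Step 1: the mixture.* Apply Lemma 2 to $wYY'$ in the Frobenius norm, with

$$G=\Big\{V:\tfrac3{2L}I\preceq V\preceq\tfrac{3L}4I\Big\},\qquad g_0=I,\qquad\epsilon=\tfrac1{2L},\qquad B=L\sqrt p .$$

The hypothesis holds by (1), and membership is tested by symmetric Gaussian elimination. We obtain an estimator $\tilde\Sigma$ of $\Sigma$ with $L^{-1}I\preceq\tilde\Sigma\preceq LI$. Let $V_r$ be the average of $m=\lceil r^{15}\rceil$ copies.

*Step 2: comparing the transforms.* Put $\tau=r^3$. For complex $z$ with $\|z\|\le2\tau$ define

$$u_1=n\big(\Lambda(z/\sqrt n)-1\big),\qquad u_2=m\big(Ee^{z'\tilde\Sigma z/(2m)}-1\big).$$

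Both have estimators bounded by $r^7$. For $u_1$ this follows from (2) and (3), and for $u_2$ from $|z'\tilde\Sigma z|\le L\|z\|^2$. Moreover,

$$|u_1-z'\Sigma z/2|\le r^{10}/\sqrt n,\qquad|u_2-z'\Sigma z/2|\le r^{14}/m .$$

Since $|\log(1+u)-u|\le|u|^2$ for $|u|\le1/2$, the holomorphic function

$$D(z)=n\log(1+u_1/n)-m\log(1+u_2/m)$$

satisfies $|D(z)|\le4/r$. By construction,

$$\Lambda(z/\sqrt n)^n=e^{D(z)}\,Ee^{z'V_rz/2}. \tag{6}$$

Lemma 3, applied to the two logarithms, gives an estimator of $D(z)$ bounded by $16r^7$. Lemma 2, with $G$ the disc of radius $1/2$ and $\epsilon=1/4$, lowers the bound to $1$. Another use of Lemma 3 gives an estimator of $e^{D(z)}$ bounded by $15$, at cost $\operatorname{poly}(r)$.

*Step 3: low frequencies.* Fix $x$ and a value $V$ of $V_r$. Put

$$a=V^{-1}x^\circ,\qquad H(z)=\exp\big(z'Vz/2-z'x^\circ+D(z)\big),$$

and note that $\|a\|\le r^2$. By (6), the part of (4) with $\|t\|\le\tau$ is the expectation over $V$ of $(2\pi)^{-p}\int_{\|t\|\le\tau}H(it)\,dt$.

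Let $\psi(t)=\min(1,2-2\|t\|/\tau)$. We claim that

$$\int_{\|t\|\le\tau}H\big(it+u\psi(t)a\big)\,\big(1-iu\,a'\nabla\psi(t)\big)\,dt$$

does not depend on $u\in[0,1]$. Indeed, the $u$-derivative of the integrand equals $-i\,a'\nabla_t\{\psi(t)H(it+u\psi(t)a)\}$. This integrates to zero because $\psi$ is Lipschitz and vanishes on the boundary.

Take $u=1$, multiply by $(2\pi)^{-p}$, and split the integral at $\|t\|=\tau/2$. The inner part is

$$I_1=\gamma_V(x^\circ)\,E\big[e^{D(a+iZ)}\mathbf 1\{\|Z\|\le\tau/2\}\big],\qquad Z\sim N(0,V^{-1}). \tag{7}$$

By Step 2, $I_1/\gamma_V(x^\circ)$ has an estimator bounded by $15$.

Call the outer part $I_2$. There, with $z=it+\psi a$,

$$\operatorname{Re}\big(z'Vz/2-z'x^\circ\big)=-t'Vt/2+(\psi^2/2-\psi)\,a'Va\le-\frac{\tau^2}{8L},$$

and $|1-ia'\nabla\psi|\le2$. Draw $t$ uniformly from $[-\tau,\tau]^p$ and estimate the integrand, using zero outside the annulus. This gives an estimator of $I_2$ bounded by $30\tau^pe^{-\tau^2/(8L)}$.

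*Step 4: high frequencies.* Let $I_3$ be the part of (4) with $\|t\|>\tau$, and put $g(\rho)=(1+\rho^2/n)^{-n/(4L)}$. Since $\tau^2\le n$,

$$g(\tau)\le e^{-\tau^2/(8L)},\qquad\frac{d\log g}{d\log\rho}\le-\frac{\tau^2}{4L}\le-(p+r)\quad\text{for }\rho\ge\tau .$$

Draw $t$ with uniform direction and length $\tau U^{-1/r}$, where $U\sim U(0,1)$. Its density is $r\tau^r/(\omega_p\|t\|^{p+r})$, where $\omega_p\le(2\pi)^p$ is the area of the unit sphere. Estimate the integrand by Lemma 4, using zero outside $\sqrt n\,\mathcal D$, and divide by this density.

The result is an estimator of $I_3$ bounded by $(5L/r)\,\tau^pe^{-\tau^2/(8L)}$. Its cost is $\operatorname{poly}(r)$, because $E\|t\|^k\le2\tau^k$ for $k\le r/2$ and the degree in Lemma 4 does not depend on $C_0$.

*Step 5: the coin.* Define

$$W_r(x,V)=\operatorname{Re}(I_1+I_2+I_3)/\gamma_V(x).$$

Then (5) holds. We have $\gamma_V(x^\circ)\ge(2\pi L)^{-p/2}e^{-Lr^2/2}\ge e^{-r^3}$ and $\tau^2/(8L)\ge r^5$. So the estimators of $I_2/\gamma_V(x^\circ)$ and $I_3/\gamma_V(x^\circ)$ are bounded by $e^{-r^4}$. The ratio $\gamma_V(x^\circ)/\gamma_V(x)$ is explicit and satisfies

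$$\Big|\log\frac{\gamma_V(x^\circ)}{\gamma_V(x)}\Big|\le L(r+1)\sqrt{p/n}\le\frac{r^3}{\sqrt n}. \tag{8}$$

In (7) we have $|D|\le4/r$ and $P(\|Z\|>\tau/2)\le4pL/\tau^2$. It follows that $|W_r-1|\le1/4$, and that $W_r$ has an estimator bounded by $20$.

Lemma 2, with $G=[1/2,3/2]$ and $\epsilon=1/4$, gives an estimator of $W_r$ with values in $[0,2]$. Comparing it with a uniform variate on $(0,2)$ gives the coin. □

Proposition 1 covers $\|x^\circ\|\le n^{1/22}$. Beyond this radius we simulate all $n$ summands, but we need to do so only rarely. For $r\ge r_0$ put

$$\eta(r)=2p\,(1+2L/n)^n\,e^{-r/\sqrt p}\le e^{-\sqrt r}. \tag{9}$$

The inequality holds because $r/\sqrt p$ exceeds both $2\sqrt r$ and $2(2L+\log2p)$.

**Lemma 5.** *Let $r\ge r_0$ and $n\ge4$. There is a procedure $\mathrm{Tail}(r)$ of cost $O(npL)$ that either fails or returns a point. For every Borel set $F$, it returns a point of $F$ with probability*

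$$\eta(r)^{-1}\,P\big(S_n/\sqrt n\in F,\ \|S_n\|/\sqrt n>r\big).$$

*Proof.* Choose $v$ uniformly among the $2p$ vectors $\pm e_j$. Accepting $Y$ with probability $we^{v'Y/\sqrt n}/L\le1$ yields the law of $X$ tilted by $e^{v'X/\sqrt n}$. The acceptance rate is $\Lambda(v/\sqrt n)/L\ge1/L$. Let $x$ be the sum of $n$ such variates divided by $\sqrt n$.

By (2) and (3), $\Lambda(v/\sqrt n)$ has an estimator with values in $[1,1+2L/n]$. Use it to toss $n$ independent coins with success probability $\Lambda(v/\sqrt n)/(1+2L/n)$. If all succeed and $\|x\|>r$, return $x$ with probability

$$e^{r/\sqrt p}\Big/\sum_{j=1}^p\big(e^{x_j}+e^{-x_j}\big).$$

This is at most one, since $\max_j|x_j|\ge\|x\|/\sqrt p$. In all other cases the procedure fails.

The coins cancel the normalizing factor $\Lambda(v/\sqrt n)^{-n}$ of the tilted law. Averaging $e^{v'x}$ over $v$ cancels the sum in the denominator. The remaining constant is $1/\eta(r)$. □

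Algorithm 1 combines these procedures.

---

**Algorithm 1** Generator for $S_n$ under (A1)–(A3)

1. Set $r_1=n^{1/22}$. If $r_1<r_0$, return the sum of $n$ copies of $X$.
2. Choose one of the following branches with probabilities proportional to $2$, $2$ and $\eta(r_1)$.
   - *Centre.* Draw $V=V_{r_0}$ and then $x\sim N(0,V)$. If $\|x^\circ\|\le r_0$, accept with probability $W_{r_0}(x,V)/2$.
   - *Flank.* Draw $x\sim N(0,2LI)$ and set $r=\|x^\circ\|$. If $r_0<r\le r_1$, draw $V=V_r$ and accept with probability $\dfrac{\gamma_V(x)}{\gamma_{2LI}(x)}\cdot\dfrac{W_r(x,V)}2$.
   - *Tail.* Run $\mathrm{Tail}(r_1)$ and accept its output $x$, if there is one.
3. If a point was accepted, return $\sqrt n\,x^\circ$. Otherwise repeat step 2.

---

**Theorem 1.** *Under (A1)–(A3) and for every $n\ge1$, Algorithm 1 returns a vector with exactly the law of $S_n$. Its expected cost is $\operatorname{poly}(p,L)$, uniformly in $n$, and its loop has rejection constant at most $5$.*

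*Proof.* If step 1 returns, then $n<r_0^{22}$ and the claim is clear.

Otherwise, the acceptance probability on the flank is valid. Indeed, $\|x\|\ge r_0-1$ there, so that

$$\gamma_V(x)/\gamma_{2LI}(x)\le(2L^2)^{p/2}e^{-\|x\|^2/(4L)}\le1 .$$

By (5), the first two branches accept points with subdensity $f_n/2$ on their respective regions. Together with Lemma 5, this shows that one iteration returns a point of a set $F$ with probability $P(S_n\in F)/(4+\eta(r_1))$. This proves exactness and the bound on the rejection constant.

The centre costs $\operatorname{poly}(r_0)$. The flank costs $E\operatorname{poly}(r_0,\|x\|)=\operatorname{poly}(p,L)$. By (9), the tail contributes

$$O(\eta(r_1)\,npL)=O\big(r_1^{22}e^{-\sqrt{r_1}}\,pL\big)=O(pL)$$

per iteration. □

### 4.1 Known covariance

When $\Sigma$ is known, a squeeze accepts almost every Gaussian proposal without calling the black box.

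**Theorem 2.** *Assume (A1)–(A3) and let $\Sigma$ be known. Then $S_n$ can be generated exactly at the cost of one $N(0,\Sigma)$ vector, $O(p)$ further operations, and an additional expected cost*

$$\operatorname{poly}(p,L,\log n)/\sqrt n .$$

*The last term includes all calls to the black box.*

*Proof.* Let $r=r_0\log^2(en)$. If $n<r^{22}$, direct summation costs $O(npL)=O(r^{33}pL/\sqrt n)$.

Otherwise, use the proof of Proposition 1 with $\tilde\Sigma=V=\Sigma$. Then

$$D(z)=\big[n\log(1+u_1/n)-u_1\big]+\big[u_1-z'\Sigma z/2\big].$$

By Lemma 3, the first bracket has an estimator bounded by $8r^{14}/n\le r^{10}/\sqrt n$. By the second inequality in (2), the second bracket has one bounded by $r^{10}/\sqrt n$. Lemma 3 then gives an estimator of $e^{D(z)}-1$ bounded by $16r^{10}/\sqrt n$.

Importance sampling from $N(0,2\Sigma^{-1})$ estimates $P(\|Z\|>\tau/2)$ with bound $2^{p/2}e^{-\tau^2/(16L)}\le e^{-r^4}\le1/n$. Combine these estimators with (7), (8) and those of $I_2$ and $I_3$. This gives an estimator $\xi$ of $W_r-1$, of cost $\operatorname{poly}(r)$, bounded by

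$$\epsilon=40r^{10}/\sqrt n\le1/2 .$$

Now use two branches, with weights $1+\epsilon$ and $\eta(r)\le n^{-2}$. The second is $\mathrm{Tail}(r)$. In the first, draw $x\sim N(0,\Sigma)$ and $U\sim U(0,1+\epsilon)$, and accept if $\|x^\circ\|\le r$ and $U\le1+\xi$.

As in Theorem 1, the output is exact, now with rejection constant $1+\epsilon+\eta(r)$. The estimator $\xi$ is needed only if $U>1-\epsilon$, which has probability at most $2\epsilon$. The cost bound follows. □

## 5 Simulating Watson and Bingham scatter matrices

After a rotation and a shift by a multiple of $I$, let $A$ be diagonal with entries $0=\lambda_1\le\dots\le\lambda_d$. Let $b\in[1,d]$ solve $\sum_i(b+2\lambda_i)^{-1}=1$, and put

$$\Omega=(bI+2A)/d,\qquad y=\Omega^{1/2}x,\qquad v=\|y\|^2 .$$

The optimal envelope of Kent et al. (2018) is $\mathrm{ACG}(\Omega)$, with density $|\Omega|^{1/2}v^{-d/2}$. Under this law, $y/\|y\|$ is uniform on the sphere. The ratio of the Bingham density to the ACG density is

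$$w=\mathcal M\exp\Big(-\frac d2(v-1-\log v)\Big),\qquad\mathcal M=\frac{e^{(b-d)/2}}{c(A)\,|\Omega|^{1/2}}, \tag{10}$$

where $\mathcal M$ is the rejection constant. We use the bound $\mathcal M=O(\sqrt d)$, uniformly in $A$. It is due to Sablica et al. (2022, Theorems 1 and 2) for the Watson distribution and to Power (2026) in general.

Let $T(x)$ be the vector with entries $y_iy_j/2$ for $i\le j$ and $(i,j)\ne(1,1)$. Its dimension is $p=d(d+1)/2-1$. Since the scatter matrix has trace $n$, it is determined by $\sum_iT(x_i)$.

**Proposition 2.** *Let $x$ be Bingham distributed and $X=T(x)-ET(x)$. Draws from $\mathrm{ACG}(\Omega)$ with the weights (10) provide a black box for $X$, and (A2) and (A3) hold with $L=O(d^{12})$, uniformly in $A$.*

*Proof.* We have $\|T\|\le v/2$. Since $d\ge2$ and $v-1-\log v\ge\max(0,\,v/2-\log2)$, we also have $w\le2\mathcal Me^{-v/2}$. Hence the Bingham expectation of $e^{v/2}$ is at most $2\mathcal M$, and Jensen's inequality gives $e^{\|ET\|}\le2\mathcal M$. Therefore

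$$w\,e^{\|T-ET\|}\le4\mathcal M^2=O(d),$$

which proves (A2).

For (A3), fix $t\ne0$ and write $2t'T=y_1\ell(y_*)+q(y_*)$. Here $y_*=(y_2,\dots,y_d)$, the form $\ell$ is linear, and $q$ is quadratic.

Write $x=(\cos\theta,\ \omega\sin\theta)$ with $0<\theta<\pi$ and $\omega\in\mathbb S^{d-2}$. Let $\beta=b/d\in[1/d,1]$ be the smallest diagonal entry of $\Omega$. Then

$$y=\sqrt\beta\,(\cos\theta,\ K\zeta\sin\theta),\qquad y/\|y\|=(\cos\chi,\ \zeta\sin\chi).$$

The number $K\ge1$ and the unit vector $\zeta$ depend only on $\omega$, and $\zeta$ determines $\omega$. The angle $\chi\in(0,\pi)$ satisfies

$$\frac{d\chi}{d\theta}=\frac K{\cos^2\theta+K^2\sin^2\theta}\le K .$$

Under the envelope, $\zeta$ is uniform and $\chi$ is independent of it, with density at most $\sqrt d$. Thus, with $\zeta$ uniform,

$$Ee^{it'T}=E_\zeta\int_0^\pi e^{i\Phi(\theta)}\rho(\theta)\,d\theta,\qquad0\le\rho\le\mathcal M\sqrt d\,\frac{d\chi}{d\theta},$$

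where $\Phi=t'T$. For fixed $\zeta$, the function $\rho$ is proportional to $\sin^{d-2}\theta\,e^{-\lambda\sin^2\theta}$ for some $\lambda\ge0$. It therefore has at most four monotone pieces.

Abbreviate $\ell=\ell(\zeta)$, $q=q(\zeta)$ and $R=\max(|\ell|,|q|)$. Differentiation gives

$$\frac{d\Phi}{d\theta}=\frac{\beta K}2\big(\ell\cos2\theta+qK\sin2\theta\big)=\frac{\beta K}2\big(\cos^2\theta+K^2\sin^2\theta\big)\Psi(\chi),$$

where

$$\Psi(\chi)=\ell\,(\cos^2\chi-K^{-2}\sin^2\chi)+q\sin2\chi .$$

The function $\Psi$ is a constant plus a sinusoid in $2\chi$ of amplitude at least $R/2$. Hence $\{\chi:|\Psi|\le\delta\}$ has length $O(\sqrt{\delta/R})$. It follows that the set where $|d\Phi/d\theta|\le\beta K\delta/2$ has $\rho$-mass $O(\mathcal M\sqrt d\sqrt{\delta/R})$.

The complement of this set consists of boundedly many intervals on which $\rho$ and $d\Phi/d\theta$ are monotone. Integration by parts bounds their contribution by

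$$O\big(\sup\rho/(\beta K\delta)\big)=O\big(\mathcal M\sqrt d/(\beta\delta)\big).$$

Choosing $\delta=R^{1/3}\beta^{-2/3}$ gives

$$|Ee^{it'T}|=O\big(\mathcal M\,d^{5/6}\,E_\zeta R^{-1/3}\big). \tag{11}$$

One of the two forms has coefficient vector of norm at least $\|t\|/\sqrt2$. Suppose first that it is $q$. Then its matrix has an eigenvalue of modulus at least $\|t\|/(2\sqrt d)$. Let $Z\sim N(0,I_{d-1})$. Factoring the quadratic and applying the Cauchy–Schwarz inequality shows that $\sup_cE|Z_1^2-c|^{-1/3}<\infty$. Conditioning on the other eigen-coordinates therefore gives

$$E|q(Z)|^{-1/3}=O(d^{1/6}\|t\|^{-1/3}).$$

The left side equals $E\|Z\|^{-2/3}\,E|q(\zeta)|^{-1/3}$, and $E\|Z\|^{-2/3}\ge d^{-1/3}$. Thus $E_\zeta R^{-1/3}=O(d^{1/2}\|t\|^{-1/3})$.

If the form is $\ell$, the same bound follows from $E|\ell(Z)|^{-1/3}=O(\|t\|^{-1/3})$ and $E\|Z\|^{-1/3}\ge d^{-1/6}$.

By (11), $|\varphi(t)|=O(d^2\|t\|^{-1/3})$. Now apply Lemma 1 with $\alpha=1/3$ and $B=O(d^6)$. □

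**Theorem 3.** *Let $d\ge2$ and $n\ge1$.*

*(1) Suppose that the set-up supplies the eigendecomposition of $A$, the numbers $b$ and $c(A)$, and the matrix $E[xx']$. Then the scatter matrix of a Bingham sample of size $n$ can be generated exactly at expected cost $\operatorname{poly}(d)$, uniformly in $n$ and $A$.*

*(2) For the Watson distribution, the only non-elementary inputs needed in (1) are $M(1/2,d/2,\kappa)$ and $M(3/2,d/2+1,\kappa)$. If $M(5/2,d/2+2,\kappa)$ is supplied too, then after a set-up of $O(d^3)$ operations each scatter matrix can be generated at expected cost*

$$O(d^2)+\operatorname{poly}(d,\log n)/\sqrt n,$$

*uniformly in $\kappa$ and $\mu$.*

*Proof.* Part (1) follows from Theorem 1 and Proposition 2.

In the Watson case $b$ solves a quadratic equation (Sablica et al., 2022). A Householder reflection diagonalizes $A$, and conjugating a matrix by it costs $O(d^2)$. Differentiating the normalizing constant gives

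$$E(\mu'x)^{2k}=\frac{(1/2)_k}{(d/2)_k}\,\frac{M(1/2+k,d/2+k,\kappa)}{M(1/2,d/2,\kappa)} .$$

By rotational symmetry about $\mu$, the case $k=1$ determines $ET$, and the cases $k=1,2$ determine its covariance $\Sigma$.

By invariance under sign changes, the products $y_iy_j$ with $i<j$ are uncorrelated with each other and with the squares. So $\Sigma$ is diagonal except for one block of size $d-1$. Once this block has been factorized, a $N(0,\Sigma)$ vector costs $O(d^2)$. Theorem 2 completes the proof. □

Once $n$ exceeds a fixed polynomial in $d$, the cost in (2) is $O(d^2)$, which is the size of the output.

### 5.1 Other exponential families

**Corollary 1.** *Let $P_\theta(dx)\propto e^{\theta'T(x)}\nu(dx)$, with $\theta$ in a compact set $\Theta\subset\mathbb R^p$. Assume one of the following.*

*(a) The measure $\nu$ has a smooth positive density on a compact connected real-analytic manifold without boundary, and $T$ is real-analytic with image in no affine hyperplane.*

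*(b) The measure $\nu$ has finite support, $T$ takes values in $\mathbb Z^p$, and the differences of its values on the support generate $\mathbb Z^p$.*

*Then there is an algorithm that, given $E_\theta T$ and a generator for $T(x)$ under $P_\theta$, samples $\sum_{i\le n}T(x_i)$ exactly. Its expected cost is bounded over all $n$ and $\theta\in\Theta$.*

*Proof.* Choose $0<h\le1$ such that $X=h(T-E_\theta T)$ has norm at most one for all $\theta$. Only (A3) needs to be checked.

In case (a), for every unit vector $u$ the function $u'T$ has a nonzero derivative of some order $k\ge1$ at every point. We use Stein (1993, Chapter VIII, Proposition 5). It states that if a derivative of order $k$ of a smooth phase $\Phi$ is bounded away from zero on the support of a smooth cutoff $\psi$, then $\int e^{is\Phi}\psi=O(s^{-1/k})$. The constant is uniform under bounds on the $C^{k+1}$ norm of $\Phi$ and the $C^1$ norm of $\psi$. Compactness and a partition of unity give the hypothesis of Lemma 1, uniformly in $\theta$.

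In case (b), there is $c>0$ such that for all $\theta\in\Theta$,

$$1-|E_\theta e^{is'T}|^2\ge c\sum_{x,\tilde x}\big(1-\cos s'(T(x)-T(\tilde x))\big).$$

On $[-\pi,\pi]^p$ the sum vanishes only at zero, where its Hessian is positive definite. It is therefore at least a constant times $\|s\|^2$, which gives (A3). □

Case (a) includes the von Mises–Fisher and Fisher–Bingham families. At an exact solution of the likelihood equation, $E_\theta T$ is the observed average of $T$. In the parametric bootstrap, the data thus supply the mean that the generator needs.

## 6 Lower bounds

Let $p=1$ and let the black box return unweighted copies of $X$. Consider a generator that, for a given $n$, stops almost surely and returns the exact law of $S_n$ for every law in a class $\mathcal P$. Let $N$ be its number of calls and $N^*=\sup_{P\in\mathcal P}E_PN$. Below, (A3) refers to the continuous case.

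**Theorem 4.** *There are absolute constants $L$ and $c>0$ such that the following hold for every $n$.*

*(1) For the laws satisfying (A2) and (A3), with unknown mean, $N^*\ge n$.*

*(2) For the centred laws satisfying (A2), $N^*\ge n$.*

*(3) For the centred laws satisfying (A3) and $Ee^{|X|}\le2$, $N^*\ge n$.*

*(4) For the centred laws satisfying (A2) and (A3), $N^*\ge c$. For the subclass with variance $1/3$, $N^*\ge c/\sqrt n$.*

*Proof.* Suppose that distinct $P,Q\in\mathcal P$ have bounded log-likelihood ratio and that $S_n$ is sufficient for this pair. We may assume $E_PN<\infty$. By Wald's identity, the Kullback–Leibler divergence between the two laws of a complete run is $E_PN\cdot\mathrm{KL}(P,Q)$. By sufficiency, the divergence between the two output laws is $n\,\mathrm{KL}(P,Q)$. Data processing gives $E_PN\ge n$.

For (1), take the uniform law on $[-1,1]$ and its tilt by $e^x$. Both satisfy (A3) by Lemma 1. For (2), take two different centred laws with support $\{-1,0,2^{-1/2}\}$. The sum then determines how often each value occurred, so it is sufficient.

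For the remaining parts let $P$ be uniform on $[-1,1]$ and $P_\delta=(1-\delta)P+\delta Q$. Couple two runs by replacing each draw from $P$, independently with probability $\delta$, by a draw from $Q$. If $P_\delta\in\mathcal P$, this gives

$$d_{\mathrm{TV}}(P_\delta^{*n},P^{*n})\le\delta\,E_PN. \tag{12}$$

For (3), let $Q$ be $P$ shifted by $\pm3n$ with equal probabilities. Then $|\varphi_{P_\delta}|\le|\varphi_P|$, and $P_\delta\in\mathcal P$ for small $\delta$. The event $|S_n|>n$ has probability zero under $P$ and at least $n\delta(1-\delta)^{n-1}$ under $P_\delta$. Divide (12) by $\delta$ and let $\delta\to0$.

For (4), let $Q$ have density $(1+\mathsf P_k)/2$ on $[-1,1]$, where $\mathsf P_k$ is the Legendre polynomial of degree $k=2$ or $k=3$, respectively. Every $P_\delta$ shares the first $k-1$ moments of $P$ and satisfies (A3) by Lemma 1. Testing (12) with $e^{isS_n}$ and letting $\delta\to0$ gives

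$$E_PN\ge\frac n2\,|\varphi_P(s)|^{n-1}\,|\varphi_Q(s)-\varphi_P(s)| .$$

By Rodrigues' formula, the last factor is a positive constant times $s^k\int_{-1}^1(1-x^2)^k\cos(sx)\,dx$ for $0<s\le1$. Take $s=n^{-1/2}$. Then $|\varphi_P(s)|^{n-1}\ge5/6$, and $E_PN\ge c\,n^{1-k/2}$. □

## 7 Conclusions

Under the tail and decay conditions (A2) and (A3), the number of draws needed to simulate a sum exactly depends on which moments are known. In the worst case it is of order $n$ when the mean is unknown and of order one when the mean is known. It is of order $n^{-1/2}$, up to logarithms, when the covariance is known too. The upper bounds are polynomial in the dimension and in $L$.

For the Watson and Bingham distributions, the ACG envelope verifies both conditions uniformly in the parameter. Given the normalizing constant and second moments, the scatter matrix of a sample of any size can therefore be drawn exactly at an expected cost polynomial in $d$ alone.

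These are complexity results. The exponents are large, and we have not implemented the generators or shown that they beat direct summation at practical sample sizes. The method also requires a statistic that is a sum of fixed dimension, so it does not cover the likelihood ratio test for Watson mixtures. It remains open whether a Watson scatter matrix can be generated in $O(d^3)$ expected operations for every $n$.
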